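\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{First Exceedances of PageRank and the Time Needed\\ to Find an Influential Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many local queries (random nodes, degrees, in- and out-neighbors) are needed to find a node of high PageRank in a directed network with $n$ nodes. The damping factor is fixed, teleportation is uniform, and no independence between nodes is assumed. In every network with $|E|$ edges, a node whose PageRank is at least the $k$th largest, up to a fixed factor arbitrarily close to one, can be found with $O((|E|/k)\log^4(2|E|/k))$ queries. Suppose next that out-degrees are bounded and that PageRank, scaled to mean one, obeys a power law with tail index $\alpha>1$ up to a sufficiently large constant factor. Then the worst-case cost of finding a node with PageRank above $x\le n^{1/\alpha}/8$ is $\Theta(x^{\alpha-1})$ for $\alpha>2$, which is the hitting time of the PageRank walk. For $\alpha<2$ it is $\Theta(\min\{x,n^{1-1/\alpha}\})$. At $\alpha=2$ our bounds differ by a logarithm. If the tail is also regularly varying, the tail and extremal indices can be estimated at a cost that depends on the level but not on $n$. The algorithms rest on the observation that the first exceedance in a cluster can usually be recognized locally.
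\end{abstract}

\section{Introduction}

A random surfer reaches influential nodes of a large network quickly. Markovich \cite{Mar17} proposed to measure the time needed to find such a node by the first hitting time of a high PageRank level, which is governed by the tail index and the extremal index. She studied these indices for independent followers of a node and left dependent followers open.

There is a second obstacle to using the hitting time as a search time. The surfer does not see PageRank. It is a global quantity, and estimating it at one prescribed node can cost a power of the network size. We treat the whole problem, reaching an influential node and recognizing it, in networks with arbitrary dependence.

A \emph{network} is a finite directed multigraph $G=(V,E)$ with $n$ nodes, in-degrees $N(v)$ and out-degrees $D(v)\ge1$. Loops are allowed. Let $P(w,v)$ be the number of edges from $w$ to $v$ divided by $D(w)$, and fix $c\in(0,1)$. PageRank, scaled to mean one, is
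\begin{equation}\label{pr}
R(v)=1-c+c\sum_wR(w)P(w,v)=(1-c)\sum_{t\ge0}c^t\sum_wP^t(w,v).
\end{equation}
The PageRank walk $\{X_t\}$ follows a random out-edge with probability $c$ and otherwise teleports to a uniform node. Its stationary law is $\pi=R/n$. We write
\[
F(y)=\frac1n\#\{v:R(v)>y\},\qquad p(y)=\pi\{v:R(v)>y\}.
\]

We use the standard access model of local PageRank computation \cite{BPP,WWWY,TWWY}. One \emph{query} returns a uniform random node (a \emph{jump}), or the in-degree, the out-degree, the $i$th in-neighbor or the $i$th out-neighbor of a node already seen. The output must be a node already seen. Neighbor lists are ordered arbitrarily, and names of nodes serve only to test equality.

Our first result holds for every network. A node with $R>x$ can be found at a cost that is explicit in the network and does not otherwise involve its size (Theorem~\ref{search}). In particular, a node that is nearly as good as the $k$th best, or better, is found with $|E|/k$ queries up to logarithms of this ratio (Corollary~\ref{topk}). In a sparse network, this is about the number of uniform samples needed merely to meet one of the top $k$ nodes.

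Our second result concerns bounded out-degrees and $F(y)\asymp y^{-\alpha}$, with a sufficiently large constant allowed in this comparison. For $1\le x\le n^{1/\alpha}/8$, the optimal worst-case number of queries has the order
\begin{equation}\label{main}
x^{\alpha-1}\quad\text{if }\alpha>2,\qquad\qquad \min\{x,\,n^{1-1/\alpha}\}\quad\text{if }1<\alpha<2
\end{equation}
(Theorem~\ref{power}). The hitting time has order $x^{\alpha-1}$ in both cases. Thus it is the true search time for $\alpha>2$, whereas for $\alpha<2$ recognition is the larger cost at intermediate levels. To our knowledge, the best earlier bound under these assumptions was $n^{1-1/\alpha}$ times logarithms, which follows from \cite{BBCT}.

The paper is organized as follows. Section~\ref{rel} recalls earlier results. Section~\ref{first} studies first exceedances, and Section~\ref{alg} turns them into a search algorithm. Section~\ref{opt} proves (\ref{main}) and a lower bound for arbitrary PageRank distributions (Theorem~\ref{profile}). Section~\ref{app} applies the method to the estimation of the tail and extremal indices (Theorem~\ref{estimate}).

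\section{Related Work}\label{rel}

\begin{definition}[\cite{LLR}]\label{def}
A stationary sequence $\{Z_t\}$ has extremal index $\theta$ if for every $\tau>0$ there are levels $y_T$ with $T\,\PP\{Z_1>y_T\}\to\tau$ and $\PP\{\max_{t\le T}Z_t\le y_T\}\to e^{-\theta\tau}$ as $T\to\infty$.
\end{definition}

Extremal indices of sums and maxima that model PageRank are studied in \cite{Mar17,MR,Mar22}. Tails of PageRank are known for branching models \cite{VL}, the directed configuration model \cite{CCPQ} and preferential attachment \cite{BO}. In the last model PageRank has a heavier tail than the in-degree, so the two cannot be identified in general.

Brautbar and Kearns \cite{BK} introduced the problem of finding one extreme node by local queries, for the degree and the clustering coefficient. For PageRank, the two closest problems have the following solutions. We quote them for comparison only.

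\begin{theorem}[\cite{BBCT}]\label{bbct}
For fixed $\varepsilon>0$, a set containing every node with $R\ge(1+\varepsilon)x$ and no node with $R<x$ can be found, with high probability, using $n/x$ times a polylogarithmic number of jumps and random out-neighbor queries. In the worst case $\Omega(n/x)$ queries are necessary.
\end{theorem}

\begin{theorem}[\cite{WWWY}]
Estimating the PageRank of a prescribed node within a constant relative error, with constant probability, takes $\Theta(n^{1/2}|E|^{1/4})$ queries in the worst case.
\end{theorem}

The second cost can remain polynomial in $n$ for bounded degrees \cite{TWWY}. Instance-optimal bounds for it are given in \cite{TW}. Size-independent bounds for a different task, approximation in $\ell^p$ norms with $p>1$, appear in \cite{Obs}. Locality of the PageRank distribution is proved in \cite{GHL} by cutting the series (\ref{pr}). For bounded out-degrees, exhaustive exploration to the cutting depth also avoids dependence on $n$, but gives a power of $1/p(x)$ that grows with $c$ and with the degree bound.

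Several of our tools have precedents. Lemma~\ref{hit} is the regenerative argument of Rootz\'en \cite{Roo}. Its bound $\theta\ge1-c$ was observed in \cite{AMS} for the degrees seen by the walk. Randomized backward exploration is used in \cite{RBS,TWWY}, and the averaging of backward costs over target nodes goes back to \cite{LG}. Separating nodes of high PageRank in order to control the variance is an idea from \cite{BPP,TWWY}. There these nodes are first located by global sampling. We never locate them. We show instead that sufficiently many influential nodes can be recognized without their contribution. In-trees hidden in long neighbor lists are familiar from lower bounds for a prescribed node, for example in \cite{WWWY}. Here they must be hidden at all levels of a power law at once.

\section{Extremal Index and First Exceedances}\label{first}

Teleportations split the walk into independent \emph{tours}. A tour starts at a uniform node and continues after each node with probability $c$. By (\ref{pr}), its last node has law $\pi$, and it visits $v$ on average $\pi(v)/(1-c)$ times. Let $h(y)$ be the probability that a tour contains a node with $R>y$. For $p(y)>0$ put
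\[
\theta(y)=(1-c)\,h(y)/p(y).
\]
Then $1/\theta(y)$ is the mean number of exceedances in a tour that has at least one. The next lemma identifies $\theta(y)$ as the finite-network form of the index in Definition~\ref{def}.

\begin{lemma}\label{hit}
In every network $1-c\le\theta(y)\le1$. Along any sequence of networks and levels with $0<p(y)\to0$, the stationary walk satisfies
\[
\sup_T\Big|\PP\Big\{\max_{t\le T}R(X_t)\le y\Big\}-e^{-\theta(y)p(y)T}\Big|\to0 .
\]
\end{lemma}

\begin{proof}
The law of the last node gives $h(y)\ge p(y)$, and the mean number of visits gives $h(y)\le p(y)/(1-c)$.

The initial incomplete tour has an exceedance with probability at most $\sum_{t\ge0}\min\{c^t,p(y)\}\to0$. The index $I$ of the first complete tour with an exceedance is geometric with parameter $h(y)\to0$, so $h(y)I$ converges to a standard exponential variable. Tour lengths have a fixed law with mean $1/(1-c)$. By the strong law of large numbers, the hitting time divided by $I/(1-c)$ tends to one in probability.
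\end{proof}

From now on let $0<\varepsilon\le1$ and $x\ge1-c$, and set
\[
u=(1+\varepsilon)x,\qquad \Delta=\varepsilon x/3,\qquad \kappa=(1-c)/2,\qquad \gamma=\varepsilon\kappa^2/4 .
\]
Thus $u=x+3\Delta$ and $\varepsilon u/6\le\Delta\le u/6$. Assume $p(u)>0$. For a constant $K\ge1/\kappa$, which enters only the analysis, let
\[
A=\{v:R(v)>u\},\qquad B=\{v:R(v)>Ku\}.
\]
Let $R^B(v)/n$ be the probability that a tour ends at $v$ and does not visit $B$ at any earlier time. So $R^B(v)\le R(v)$ is the part of the rank that does not arrive through $B$. Define the set of \emph{visible} nodes by
\[
U=\big\{v\in A:\ R^B(v)\ge x+2\Delta\ \text{ and }\ R^B(v)\ge\kappa R(v)\big\}.
\]

\begin{lemma}\label{visible}
In every network, $\pi(A\setminus U)\le 3p(Ku)/(\varepsilon\kappa)$ and $\pi(U)\ge\gamma\,p(u)$.
\end{lemma}

\begin{proof}
A tour that reaches $B$ ends at its first visit there with probability $1-c$. By Lemma~\ref{hit},
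\begin{align}
\frac1n\sum_{v\in B}R^B(v)&=(1-c)h(Ku)\ge2\kappa\,\pi(B),\label{entr}\\
\frac1n\sum_{v\in V}\big(R(v)-R^B(v)\big)&=c\,h(Ku)\le\frac{\pi(B)}{2\kappa}.\label{loss}
\end{align}
If $v\in A$ and $R(v)-R^B(v)\le\varepsilon R(v)/6$, then $R^B(v)\ge(1-\Delta/u)R(v)$, and so $v\in U$. The first claim therefore follows from (\ref{loss}).

Nodes with $R^B(v)<\kappa R(v)$ contribute at most $\kappa\pi(B)$ to (\ref{entr}). The other nodes of $B$ thus have $\pi$-mass at least $\kappa\pi(B)$. They are visible, because $\kappa R(v)>\kappa Ku\ge u$. Hence $\pi(B)\le\pi(U)/\kappa$, and
\[
p(u)=\pi(U)+\pi(A\setminus U)\le\Big(1+\frac3{\varepsilon\kappa^2}\Big)\pi(U)\le\frac{\pi(U)}\gamma. \qedhere
\]
\end{proof}

The variance of our test will be controlled by
\[
S(v)=\sum_{t\ge1}c^t\sum_{w\notin B}R(w)^2P^t(w,v),\qquad
\Lambda=\frac1u\int_0^u\log\frac{p(y)}{p(u)}\,dy\ \le\ \log\frac1{p(u)} .
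\]

\begin{lemma}\label{var}
In every network, $\displaystyle\frac1n\sum_{v\in A}S(v)\le\frac{K+\Lambda}{1-c}\,u\,p(u)$.
\end{lemma}

\begin{proof}
Write $R(w)^2/n=\pi(w)\int_0^{R(w)}dy$. By (\ref{pr}) we have $c^t\pi P^t\le\pi$. Therefore
\[
\frac1n\sum_{v\in A}S(v)=\int_0^{Ku}\sum_{t\ge1}\ \sum_{w:\,y<R(w)\le Ku}\pi(w)c^tP^t(w,A)\,dy
\le\int_0^{Ku}\sum_{t\ge1}\min\{c^tp(y),p(u)\}\,dy .
\]
Compare the last sum with the integral over $t\ge0$ and use $\log(1/c)\ge1-c$. This bounds it by $p(u)\big(1+\log_+(p(y)/p(u))\big)/(1-c)$. Now integrate over $y$.
\end{proof}

\section{Search in an Arbitrary Network}\label{alg}

In this section constants depend only on $c$, $\varepsilon$ and $K$, unless stated otherwise. Define
\[
W(v)=(1-c)\sum_{t\ge0}c^t\sum_w(1+N(w))P^t(w,v),\qquad
H(u)=\frac{\sum_vW(v)\min\{R(v),u\}}{\sum_{v:R(v)>u}R(v)} .
\]
Since $\sum_vW(v)=n+|E|\le2|E|$ and $R\ge1-c$,
\begin{equation}\label{H1}
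\frac{1-c}{p(u)}\le H(u)\le\frac{2|E|}{nF(u)} .
\end{equation}
If all out-degrees are at most $d$, then $N(w)\le d\sum_{w'}P(w',w)$, and so $W\le(1+d/c)R$. In that case
\begin{equation}\label{H2}
H(u)\le(1+d/c)H_0(u),\qquad\text{where}\quad H_0(u)=\frac1{p(u)}\int_0^up(y)\,dy .
\end{equation}

The \emph{backward process} from $w$ starts with one particle at $w$. Every particle examines each edge $w'\to w''$ entering its own node $w''$, and independently creates a particle at $w'$ with probability $c/D(w')$. Different particles use independent randomness, even when they occupy the same node. Each particle scores $1-c$. By (\ref{pr}), the total score $Y_w$ has mean $R(w)$. A particle at $w''$ uses at most $2(1+N(w''))$ queries, so the process uses at most $2W(w)/(1-c)$ queries on average.

The \emph{test} of a node $v$ has integer parameters $r,m\ge1$ and a budget $b\le\infty$. Put $z=x+\Delta-(1-c)$, so that $z\ge\Delta$.
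\begin{itemize}
\item A \emph{trial} picks a uniform edge $w\to v$. With probability $c/D(w)$ it runs the backward process from $w$, and otherwise it scores zero.
\item A \emph{round} consists of up to $mN(v)$ independent trials. It is passed, and stopped at once, when its running score reaches $mz$.
\item The node is \emph{accepted} if $r$ independent rounds are all passed within $b$ queries in total. The test stops and rejects if a round fails or the budget does not suffice.
\end{itemize}
An \emph{attempt} draws $v$ from $\pi$ by running a tour, reads $N(v)$ and tests $v$.

\begin{lemma}\label{test}
\begin{enumerate}
\item[(a)] A node with $R(v)\le x$ is accepted with probability at most $(R(v)/(x+\Delta))^r$. This holds also when $p(u)=0$.
\item[(b)] An attempt draws a visible node and rejects it with probability at most
\[
C\,p(u)\Big(\frac{r(1+\Lambda)}m+\frac{rmH(u)}b\Big).
\]
\item[(c)] An attempt uses on average at most $C\,p(u)(rmH(u)+b)$ queries. If out-degrees are at most $d$, it uses on average at most $C_d\,rm\,p(u)H_0(u)$ queries, even for $b=\infty$.
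\end{enumerate}
\end{lemma}

\begin{proof}
A node with $N(v)=0$ is always rejected and is not visible, so let $N(v)\ge1$. A complete trial has mean score $(R(v)-1+c)/N(v)$. Its mean cost is at most
\begin{equation}\label{cost}
2+\frac{2}{(1-c)N(v)}\sum_wcP(w,v)W(w)\le\frac{2W(v)}{(1-c)N(v)} .
\end{equation}

(a) By Markov's inequality a round is passed with probability at most $(R(v)-1+c)/z$. This is at most $R(v)/(x+\Delta)$.

(b) For the analysis, discard every particle created in $B$ together with its descendants. This can only lower the scores. For $w\notin B$ the remaining score $Y^B_w$ has mean $R^B(w)$. Independence over the edges entering $w$ gives
\[
\EE(Y_w^B)^2\le R(w)^2+\sum_{w'\notin B}cP(w',w)\,\EE(Y^B_{w'})^2 .
\]
Iterate this for the process cut at a finite generation, and remove the cut by monotone convergence. It follows that the remaining score $\xi$ of a trial at $v$ satisfies
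\[
\EE\xi=\frac{\mu}{N(v)},\qquad \EE\xi^2\le\frac{S(v)}{N(v)},\qquad\text{where }\ \mu=R^B(v)-(1-c).
\]

Let $v$ be visible. Then $\mu\ge z+\Delta$ and $\mu\ge R^B(v)-x\ge\varepsilon\kappa R(v)/3$. Also $\mu\le KuN(v)$, because each edge from outside $B$ contributes at most $Ku$. Put
\[
\ell=\lceil mN(v)(z+\Delta)/\mu\rceil\le mN(v).
\]
The number inside the ceiling is at least $2\Delta/(Ku)\ge\varepsilon/(3K)$, and $z+\Delta\le u$. Hence
\[
\ell\le C\,mN(v)\,u/R(v).
\]
The first $\ell$ remaining scores have a sum with mean at least $m(z+\Delta)$ and variance at most $\ell S(v)/N(v)$. By Chebyshev's inequality, a round is not passed within $\ell$ trials with probability at most
\[
\frac{\ell S(v)}{N(v)m^2\Delta^2}\le\frac{C\,S(v)}{m\,u\,R(v)} .
\]
By (\ref{cost}), the first $\ell$ trials of all $r$ rounds cost on average at most $CrmW(v)u/R(v)$. So $v$ is rejected with probability at most
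\[
\frac{C}{R(v)}\Big(\frac{rS(v)}{mu}+\frac{rm\,uW(v)}{b}\Big).
\]
Multiply by $\pi(v)=R(v)/n$ and sum over $U$. Lemma~\ref{var} and the inequality $u\sum_{v\in A}W(v)\le np(u)H(u)$ give (b).

(c) Drawing $v$ has bounded mean cost, which is at most $Cp(u)H(u)$ by (\ref{H1}). By (\ref{cost}) a test costs on average at most $CrmW(v)$. We have $\sum_{v\notin A}\pi(v)W(v)\le p(u)H(u)$, while a test of $v\in A$ costs at most $b$. This proves the first bound.

If out-degrees are at most $d$, each examined edge creates a particle with conditional probability at least $c/d$. A round creates at most $\lceil mz/(1-c)\rceil$ particles, so its mean cost is at most $C_d\,mu$. Since also $W\le(1+d/c)R$, a test costs on average at most $C_d\,rm\min\{R(v),u\}$. Finally, $\sum_v\pi(v)\min\{R(v),u\}=p(u)H_0(u)\ge1-c$.
\end{proof}

\begin{theorem}\label{search}
Fix $c\in(0,1)$ and $\varepsilon\in(0,1]$. There is an algorithm which is given only $x\ge1-c$ and $\delta\in(0,1)$ and has the following properties on every network.
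\begin{enumerate}
\item[(i)] It returns a node with $R\le x$ with probability at most $\delta$.
\item[(ii)] If some node has $R>u=(1+\varepsilon)x$, it returns a node after an expected number
\[
O\big(H(u)\log^3(2+H(u)/\delta)\big)
\]
of queries. The implied constant depends only on $c$ and $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $K=1/\kappa$. By Lemmas~\ref{visible} and~\ref{test} there are constants $C_1,C_2$ with the following property. If
\begin{equation}\label{cond}
m\ge C_1r(1+\Lambda),\qquad b\ge C_1rmH(u),
\end{equation}
then an attempt accepts with probability at least $\gamma p(u)/2$ and has mean cost at most $C_2bp(u)$. In that case $\lceil12/(\gamma p(u))\rceil$ attempts contain an acceptance with probability at least $1-e^{-6}$. With $C_3=130C_2/\gamma$, their total cost exceeds $C_3b$ with probability at most $1/10$.

The algorithm runs phases $b=2,4,8,\dots$. In phase $b$ it makes attempts with
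\[
r=\Big\lceil\frac{\log(C_3b^2/\delta)}{\log(1+\varepsilon/3)}\Big\rceil,\qquad m=\lceil C_1r(1+\log b)\rceil,
\]
and it ends the phase after $C_3b$ queries. It returns the first accepted node.

Phase $b$ has at most $C_3b$ attempts. By Lemma~\ref{test}(a) it accepts a node with $R\le x$ with probability at most $\delta/b$. Summing over $b$ gives (i).

By (\ref{H1}), $\Lambda\le\log(H(u)/(1-c))$. Hence (\ref{cond}) holds for all $b\ge b_0=CH(u)\log^3(2+H(u)/\delta)$. Each such phase, if reached, returns a node with probability at least $3/4$. The phase costs double, so the expected total is $O(b_0)$.
\end{proof}

\begin{corollary}\label{topk}
Let $R_{(k)}$ be the $k$th largest PageRank of an arbitrary network. Given $n$, $|E|$ and $k$, one can find, with probability at least $2/3$, a node with $R\ge R_{(k)}/(1+\varepsilon)^2$ using
\[
O\Big(\frac{|E|}k\log^4\frac{2|E|}k\Big)
\]
queries. The implied constant depends only on $c$ and $\varepsilon$.
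\end{corollary}

\begin{proof}
Consider the $L=O(\log(2n/k))$ levels $x_i=(1-c)(1+\varepsilon)^i\le n/k$, $i\ge0$. Run the algorithm at each of them with $\delta=1/(6L)$. Stop each run after six times the bound in (ii), evaluated at $H=2|E|/k$. Return the output at the highest level that produced one, or any node if none did.

If $R_{(k)}\le(1+\varepsilon)x_0$, every node is a valid answer. Otherwise, since $R_{(k)}\le n/k$, the largest $i$ with $(1+\varepsilon)x_i<R_{(k)}$ is among our levels, and $x_i\ge R_{(k)}/(1+\varepsilon)^2$. By (\ref{H1}) this run produces an output with probability at least $5/6$. All outputs exceed their levels with probability at least $5/6$.
\end{proof}

\section{Optimal Search Time}\label{opt}

Our lower bounds use networks of out-degree one. Every component is a tree directed towards its root, with a loop at the root. A \emph{star} is such a tree of depth at most one.

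Fix an integer $g\ge1$. For integers $q\ge4$ and $1\le j\le q/2$, construct $\mathcal T(j,q)$ as follows. Start with a complete $j$-ary tree of depth $g$, the \emph{core}. Then attach \emph{pendant} nodes until every core node has exactly $q$ children. The size of $\mathcal T(j,q)$ lies between $qj^g$ and $(g+2)qj^g$. By (\ref{pr}), its $qj^g$ deepest nodes give the root a rank of at least $c^{g+1}qj^g$.

The ranks in a component sum to its size. Put $\rho=c^{g+1}/(g+2)$. In a star or a tree $\mathcal T(j,q)$ of size $s$, all ranks are thus at most $s$, and the root has rank at least $\rho s$. The \emph{share} of a family of components is the fraction of all nodes that it contains. If $\omega(y)$ is the share of the components of size greater than $y$, then
\begin{equation}\label{share}
\rho\,\omega(y/\rho)\le p(y)\le\omega(y).
\end{equation}

\begin{lemma}\label{hide}
Let $(g+2)q\le x$. Consider a network consisting of stars and of copies of $\mathcal T(j,q)$, $1\le j\le q/2$. Let the latter have shares $w_j$, with $w_1>0$, and let the stars of size greater than $x$ have share $w_\infty$. Order all in-neighbor lists independently and uniformly at random. Then an algorithm with $T$ queries returns a node with $R>x$ with probability at most
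\begin{equation}\label{hb}
Tw_\infty+T^2\sum_\Gamma\Big(\frac{|\Gamma|}n\Big)^2+C_g\sum_{j\ge2}\frac{w_j}{w_1}\Big(1+\frac{Tj}q\Big),
\end{equation}
where $\Gamma$ runs over the components that are not stars.
\end{lemma}

\begin{proof}
Draw the answers $Z_1,\dots,Z_T$ to the jumps in advance. If $Z_i$ lies in a copy of $\mathcal T(j,q)$, put $J_i=j$. The \emph{position} of $Z_i$ records its depth and whether it is a core node.

In $\mathcal T(j,q)$ a core position holds a fraction at most $1/q$ of the nodes. In $\mathcal T(1,q)$ each core position holds a fraction at least $1/((g+2)q)$, and each pendant position at least $1/(2(g+2))$. By Bayes' formula,
\begin{equation}\label{post}
\PP\{J_i=j\mid\text{position of }Z_i\}\le2(g+2)\,w_j/w_1 .
\end{equation}

For each such $i$ take a private copy $\Gamma_i$ of the component, marked at $Z_i$, with independently ordered lists. The first private copy of each component supplies its actual ordering. Choose in $\Gamma_i$ a \emph{spine}, that is, a core path from the root to depth $g$. It passes through $Z_i$ if $Z_i$ is a core node and through the parent of $Z_i$ otherwise. Below that point it follows uniformly chosen core children.

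Delete everything except the spine and the children of its nodes. What remains is a marked, ordered copy $\Gamma_i'$ of $\mathcal T(1,q)$. At each spine node above depth $g$, exactly $J_i-1$ of the children that now look pendant were core nodes. Call them \emph{disguised}. The lists are uniformly ordered, so the law of $\Gamma_i'$ depends on $Z_i$ only through its position. Moreover, given $\Gamma'_i$ and $J_i$, the disguised children of a spine node form a uniform subset of its pendant children other than $Z_i$. There are at least $q-2$ of those.

Define an ideal run of the algorithm, in which the $i$th jump and the queries that stem from it are answered from $\Gamma_i'$. Queries in stars are answered truthfully. Condition on the algorithm's randomness, on the stars and the jumps into them, and on all $\Gamma'_i$. This determines the ideal run, and (\ref{post}) still holds. Hence each of its at most $T$ answers is disguised with probability at most
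\[
2(g+2)\sum_{j\ge2}\frac{w_j}{w_1}\cdot\frac{j-1}{q-2}.
\]
Its output lies in a copy with $J_i\ge2$ with probability at most $2(g+2)\sum_{j\ge2}w_j/w_1$.

The real and ideal runs agree unless a disguised node is returned or two jumps land in the same non-star component. If they agree, success requires an output in a copy with $J_i\ge2$, or a jump into a star of size greater than $x$. A union bound gives (\ref{hb}).
\end{proof}

Let $\mathcal G_n(\alpha,a,d)$ be the class of networks with $n$ nodes and out-degrees at most $d$ such that
\[
F(y)\le ay^{-\alpha}\quad(y\ge1),\qquad F(y)\ge a^{-1}y^{-\alpha}\quad(1\le y\le n^{1/\alpha}).
\]
Nothing is assumed about in-degrees, cycles or the dependence between neighbors. Let $Q_n(x)$ be the least $T$ for which some algorithm with at most $T$ queries returns a node with $R>x$, with probability at least $2/3$, on every network in the class. Put
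\[
\Phi(x)=\begin{cases}x^{\alpha-1},&\alpha>2,\\ x\log(2x),&\alpha=2,\\ x,&1<\alpha<2.\end{cases}
\]

\begin{theorem}\label{power}
Fix $c\in(0,1)$, $\alpha>1$, $d\ge1$ and $a\ge a_0(c,\alpha)$. For all large $n$, uniformly in $1\le x\le n^{1/\alpha}/8$,
\[
Q_n(x)\asymp x^{\alpha-1}\quad\text{if }\alpha>2,\qquad\qquad
Q_n(x)\asymp\min\{x,n^{1-1/\alpha}\}\quad\text{if }\alpha<2 .
\]
If $\alpha=2$, then $x/C\le Q_n(x)\le Cx\log(2x)$. The upper bounds hold for every $a\ge1$.
\end{theorem}

\begin{proof}
\emph{The upper bound $O(\Phi(x))$.} For later use let $\varepsilon\in(0,1]$ be arbitrary and $1\le x\le n^{1/\alpha}/2$. Since $p(y)=yF(y)+\int_y^\infty F$, we have $p(y)\le Cy^{1-\alpha}$ for all $y>0$, and $p(u)\ge u^{1-\alpha}/a$. Consequently
\begin{equation}\label{pl}
\Lambda\le C,\qquad p(Ku)\le CK^{1-\alpha}p(u),\qquad H_0(u)\le C\Phi(x),
\end{equation}
with $C$ independent of $K$. Let $r\ge\alpha$. By Lemma~\ref{test}(a), an attempt accepts a node with $R\le x$ with probability at most
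\begin{equation}\label{false}
\frac{(1+\varepsilon/3)^{-r}}{x^\alpha}\sum_{R(v)\le x}\pi(v)R(v)^\alpha
\le\frac{(1+\varepsilon/3)^{-r}}{x^\alpha}\int_0^x\alpha y^{\alpha-1}p(y)\,dy
\le C(1+\varepsilon/3)^{-r}p(u).
\end{equation}

Now take $\varepsilon=1$, $K=1/\kappa$ and $b=\infty$. Choose a constant $r$ that makes (\ref{false}) at most $\gamma p(u)/20$. Then choose a constant $m$ that makes the bound in Lemma~\ref{test}(b) at most $\gamma p(u)/2$. An attempt accepts a node of $A$ with probability at least $\gamma p(u)/2$. So the first accepted node is wrong with probability at most $1/10$. By Wald's identity and Lemma~\ref{test}(c), it appears after at most $C\Phi(x)$ queries on average. Stop after five times this number.

\emph{The upper bound $O(n^{1-1/\alpha})$.} Here plain Monte Carlo sampling suffices. Let $y=n^{1/\alpha}$ and let $\ell\ge\alpha+1$ be a large constant integer. Draw $M=\lceil2\ell n/y\rceil$ samples from $\pi$ and return a node that occurs at least $\ell$ times. Some node has $R>y$, and by Chebyshev's inequality it occurs this often with probability at least $1-2/\ell$. Any node $v$ does so with probability at most $(eM\pi(v)/\ell)^\ell\le(7R(v)/y)^\ell$. The sum over nodes with $R(v)\le y/8$ is at most
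\[
(7/8)^\ell\sum_{R(v)\le y}(8R(v)/y)^{\alpha+1}\le C(7/8)^\ell\,ny^{-\alpha}=C(7/8)^\ell .
\]

\emph{A hard network.} Choose $g$ with $g(\alpha-1)\ge2$. Let $L\ge1$ be a constant to be fixed below. Assume $x\ge x_0$, where $x_0$ is large in terms of $L$, and put $q=\lfloor x/(g+2)\rfloor$. In the rest of the proof $C$ does not depend on $L$, while $C_L$ may. The network has the following components.
\begin{enumerate}
\item For each $s=2,4,8,\dots$ with $s\le x$, take $\lceil\beta ns^{-\alpha}\rceil$ stars of size $s$. Here $\beta=\beta(\alpha)\in(0,1)$ is so small that their total share is at most $1/2$ for large $n$.
\item Take $\lceil Lnx^{-\alpha}\rceil$ copies of $\mathcal T(1,q)$. Their share satisfies $Lx^{1-\alpha}/C\le w_1\le2Lx^{1-\alpha}$.
\item Put $s_j=qj^g$ for $j=2,4,8,\dots$, up to and including the first $j$ with $\rho s_j>n^{1/\alpha}$. For each such $j$ take $\lceil ns_j^{-\alpha}\rceil$ components. They are copies of $\mathcal T(j,q)$ if $j\le q/2$, and stars of size $s_j$ otherwise. Since $s_j\le Cn^{1/\alpha}$, their share is at most $Cs_j^{1-\alpha}\le Cx^{1-\alpha}j^{-2}$.
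\end{enumerate}
For large $x_0$ the last two groups have total share at most $1/2$. The remaining nodes are isolated loops.

Summing geometric series gives $\omega(y)\le C_Ly^{1-\alpha}$ for $y\ge1$. So $F(y)\le p(y)/y\le C_Ly^{-\alpha}$ by (\ref{share}). For $1\le y\le n^{1/\alpha}$, one of the numbers $s$ or $s_j$ lies in $(y/\rho,Cy]$, and the roots of the corresponding components give $F(y)\ge y^{-\alpha}/C$. Thus the network belongs to $\mathcal G_n(\alpha,a_0,1)$ for some $a_0$ depending only on $c$, $\alpha$ and $L$.

\emph{The lower bounds.} A successful algorithm must jump into a component of size greater than $x$. These have share at most $Cx^{1-\alpha}$, so $Q_n(x)\ge x^{\alpha-1}/C$. This settles $\alpha\ge2$.

For $\alpha<2$ apply Lemma~\ref{hide}. We have
\[
w_\infty\le\frac C{x^2},\qquad \frac{w_j}{w_1}\le\frac C{Lj^2}\quad(j\ge2),\qquad
\sum_\Gamma\Big(\frac{|\Gamma|}n\Big)^2\le\frac{C_L}n\Big(x^{2-\alpha}+\sum_js_j^{2-\alpha}\Big)\le C_Ln^{2/\alpha-2}.
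\]
As $j$ runs over powers of two, the success probability is at most
\[
\frac CL+\frac{CT}x+C_L\Big(\frac T{n^{1-1/\alpha}}\Big)^2 .
\]
Fix $L$ so that the first term is at most $1/4$. If $T$ is at most a small constant times $\min\{x,n^{1-1/\alpha}\}$, the total is below $2/3$. The success probability is then below $2/3$ for some fixed ordering of the lists.

For $x<x_0$ the bound $Q_n(x)\ge1$ suffices. The class is nonempty because it contains the network built for $x_0$.
\end{proof}

The quantity $H_0$ in (\ref{H2}) is close to optimal for every shape of the distribution, not only for power laws.

\begin{theorem}\label{profile}
For every $\eta>0$ there is $C=C(c,\eta)$ with the following property. Let $G$ be any network, with functions $p$ and $H_0$, and let $x\ge C$ satisfy $p(x)>0$. Then there is a network $G'$ of out-degree one whose function $p'$ satisfies
\[
p(Cy)/C\le p'(y)\le Cp(y/C)\quad(0<y\le x),\qquad p(x)/C\le p'(2x)\le p'(x)\le p(x).
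\]
When the lists of $G'$ are ordered at random, every algorithm needs at least $x^{-\eta}H_0(x)/C$ queries to find a node with $R>x$ with probability $2/3$.
\end{theorem}

The displayed bounds give $H_0'(2x)=O(H_0(x))$. So on $G'$ the algorithm of Theorem~\ref{search}, with $\varepsilon=1$, is optimal up to the factor $x^\eta$ and logarithms. The network $G'$ may be much larger than $G$.

\begin{proof}
Take $g>1/\eta$. Let $y_i=2^i$ for $0\le i\le I=\lfloor\log_2x\rfloor$, and let $y_{I+1}=x$. Let $y_*$ maximize $y\,p(y)$ over $y_0,\dots,y_I$. Then
\begin{equation}\label{dy}
H_0(x)\le\big(1+(I+1)\,y_*p(y_*)\big)/p(x).
\end{equation}
Put $q=\max\{4,\lfloor y_*/(g+2)\rfloor\}$, so that $(g+2)q\le x$. Let $j$ be the least integer with $j\ge2$ and $\rho qj^g>2x$. Then $j\le Cx^{1/g}$.

Give the share $(p(y_i)-p(y_{i+1}))/4$ to stars of size $y_i$, for $0\le i\le I$. Give the share $p(y_*)/4$ to copies of $\mathcal T(1,q)$. For a small constant $\sigma$, give the share $\sigma p(x)$ to \emph{large} components. These are copies of $\mathcal T(j,q)$ if $j\le q/2$, and stars of size $qj^g$ otherwise. Round the numbers of components down, and take the network so large that no share loses more than a factor two. Fill it up with isolated loops.

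Only the large components have size above $x$, and their roots have rank above $2x$. This gives the bounds on $p'(x)$ and $p'(2x)$. The shares of the small stars telescope, and $\mathcal T(1,q)$ has size at most $\max\{4(g+2),y_*\}$. Since $p=1$ on $(0,1-c)$, we obtain $\omega(y)\le Cp(y/C)$ and $\omega(y/\rho)\ge p(2y/\rho)/C$ for $0<y\le x$. Now (\ref{share}) gives the bounds on $p'(y)$.

Suppose that $T\le H_0(x)$ queries suffice. A jump must land in a large component, so $T\ge1/(Cp(x))$. We claim that also
\begin{equation}\label{lb}
T\ge\frac{y_*p(y_*)}{Cx^{1/g}p(x)} .
\end{equation}
If $j>q/2$, then $y_*\le Cx^{1/g}$ and (\ref{lb}) follows from the previous bound. Otherwise use Lemma~\ref{hide}, where $w_\infty=0$ and $w_j/w_1\le8\sigma p(x)/p(y_*)\le8\sigma$. Choose $\sigma$ with $8\sigma C_g\le1/4$, and take the network so large that the second term of (\ref{hb}) is at most $1/4$. Then $C_g(w_j/w_1)Tj/q\ge1/6$, which gives (\ref{lb}). Combine the two bounds on $T$ with (\ref{dy}).
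\end{proof}

\section{Application to the Tail and Extremal Indices}\label{app}

Under a power law almost all of the mass $p(u)$ is visible once $K$ is large. The test can then stand in for the unobserved PageRank values along the walk.

\begin{theorem}\label{estimate}
Fix $c$, $a$, $d$, $\varepsilon\in(0,1)$ and $1<\alpha_1\le\alpha_2$. There is an algorithm, given $x$ but neither $n$ nor $\alpha$, with the following property. On every network in $\mathcal G_n(\alpha,a,d)$ with $\alpha\in[\alpha_1,\alpha_2]$ and $1\le x\le n^{1/\alpha}/2$, it uses $O(\Phi(x))$ queries on average. It returns numbers $\hat p(x)$ and $\hat h(x)$ which, with probability at least $1-\varepsilon$, satisfy
\begin{align*}
(1-\varepsilon)\,p((1+\varepsilon)x)&\le\hat p(x)\le(1+\varepsilon)\,p(x),\\
(1-\varepsilon)\,h((1+\varepsilon)x)&\le\hat h(x)\le(1+\varepsilon)\,h(x).
\end{align*}
The implied constant may depend on $\alpha$ and the fixed parameters.
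\end{theorem}

\begin{proof}
Take $b=\infty$. Say that the test errs if it accepts a node with $R\le x$ or rejects a node with $R>u$. Let $\zeta$ be the error probability at a node drawn from $\pi$. By Lemma~\ref{visible}, Lemma~\ref{test}(b), (\ref{pl}) and (\ref{false}), for $r\ge\alpha_2$,
\[
\zeta\le p(u)\big(CK^{1-\alpha_1}+C(1+\varepsilon/3)^{-r}+C_Kr/m\big),
\]
with constants uniform in $\alpha\in[\alpha_1,\alpha_2]$. Choose constants $K$, $r$ and then $m$ so that $\zeta\le\varepsilon(1-c)p(u)/4$.

Run independent tours and test every visited node independently. Let $\tilde p$ be the probability that the last node of a tour is accepted, and $\tilde h\ge\tilde p$ the probability that some node of it is. A tour contains on average $\zeta/(1-c)$ errors, and $h\ge p$. Therefore
\[
(1-\varepsilon/4)p(u)\le\tilde p\le(1+\varepsilon/4)p(x),\qquad
(1-\varepsilon/4)h(u)\le\tilde h\le(1+\varepsilon/4)h(x).
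\]

Stop when $s$ tours have ended in an accepted node, and let $\hat p(x)$ and $\hat h(x)$ be the observed frequencies of the two events. Apply Chebyshev's inequality to both counts after $\lfloor(1\pm\varepsilon/20)s/\tilde p\rfloor$ tours. If $s=s(\varepsilon)$ is large, then with probability at least $1-\varepsilon$ we stop between these two times, and both $\hat p(x)/\tilde p$ and $\hat h(x)/\tilde h$ lie in $[1-\varepsilon/2,1+\varepsilon/2]$. This gives the stated accuracy.

The mean cost of a tested tour is at most $1/(1-c)$ times that of an attempt. By Wald's identity and Lemma~\ref{test}(c), the mean total cost is $O(H_0(u))=O(\Phi(x))$.
\end{proof}

Consider networks in this class and levels $1\le x_n\le n^{1/\alpha}/4$ at which the tail is regularly varying, in the sense that $p(\lambda x_n)/p(x_n)\to\lambda^{1-\alpha}$ for every $\lambda>0$. Counting visits gives $0\le h(x)-h(u)\le(p(x)-p(u))/(1-c)$. Hence, for small $\varepsilon$,
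\[
\hat\alpha=1+\log_2\frac{\hat p(x_n)}{\hat p(2x_n)},\qquad \hat\theta=(1-c)\frac{\hat h(x_n)}{\hat p(x_n)}
\]
are within $O(\varepsilon)+o(1)$ of $\alpha$ and $\theta(x_n)$, with probability at least $1-2\varepsilon$. Both indices are obtained from $O(\Phi(x_n))$ queries on average, without computing the PageRank vector.

The two indices play different roles in the search. The extremal index affects the hitting time only by a factor between $1$ and $1/(1-c)$. Its lower bound nevertheless makes recognition possible, because by (\ref{entr}) a fixed proportion of all exceedances are the first in their tour. The tail index decides what recognition costs. For $\alpha>2$ the rank of the surfer's node has a bounded mean, so the test costs $O(1)$ per step. For $\alpha<2$ most of the work goes into rejecting nodes just below the level, and Theorem~\ref{power} shows that no algorithm avoids this in the worst case while $x\le n^{1-1/\alpha}$. In our hard networks the in-degree does not reveal PageRank. Where it does, the search can be faster.

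Some access to in-links is necessary for bounds that do not depend on $n$, although Theorem~\ref{bbct} needs none. Suppose that one percent of the nodes lie in stars of a fixed large size and the rest in stars of size two. With jumps and out-links alone, each visited star remains unlikely to be large until two jumps land in the same star, which takes order $\sqrt n$ queries.

We have not removed the logarithmic gap at $\alpha=2$. It also remains to find the optimal search time when teleportation follows a heavy-tailed preference vector, as in \cite{Mar17}.

\end{document}
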